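\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\qsample}{\operatorname{QSAMPLE}}
\newcommand{\sample}{\operatorname{SAMPLE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bits}{\{0,1\}^n}

\title{A Short Proof of the Quantum/Classical Example Oracle Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a quantum computer learn more distributions from quantum samples than from classical ones? Chen (2026) recently gave a distribution class for which, relative to an oracle, the answer is yes. We give a short, self-contained proof of this theorem for the same class. It uses one union bound, Simon's measurement and one hybrid argument. The proof works for almost every oracle, and the lower bound holds even if the learner and its generator both query the oracle in superposition.
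\end{abstract}

\section{Introduction}
In Valiant's Probably Approximately Correct (PAC) model \cite{Val84}, a learner sees random examples of an unknown function and has to approximate it. Kearns et al.\ \cite{KMRRSS94} posed the analogous task for distributions, where the learner sees samples and has to build a generator that produces more. We call this the PAC GEN model. Bshouty and Jackson \cite{BJ99} introduced quantum examples, in which each random draw is replaced by a superposition over all possible draws.

A quantum learner may therefore gain from its computer or from its data. Sweke et al.\ \cite{SSHE21} showed, under a cryptographic assumption, that the computer alone gives an advantage in the PAC GEN model. They asked whether the data does too.
\begin{framed}\itshape
\noindent If two learners both have a quantum computer, can the one with quantum samples efficiently generate distributions that the one with classical samples cannot?
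\end{framed}
\noindent The main theorem of Chen \cite{Che26} says that it can, relative to an oracle. This paper gives a simpler proof of that theorem.

\subsection{Our Results}
Given an oracle $g\colon\bits\to\bits$, let $\D_a$ be the distribution of $(x,\,g(x)+g(x+a))$ for uniform $x$. Chen's class $\mathcal{C}_g$ consists of the $\D_a$ with $a\neq0$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Relative to a random $g$, a learner with $O(n)$ quantum samples can efficiently find an exact generator for any member of $\mathcal{C}_g$. Every efficient quantum learner with classical samples ends, on some member, at expected total variation distance at least $1-\poly(n)/2^n$.
\end{theorem}

\paragraph{On the access to the oracle.}
Queries to $g$ may be classical or in superposition, and we prove each half of the theorem under the less favourable choice. The successful learner never queries $g$, and its generator is classical. The lower bound allows quantum generators and superposition queries throughout.

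\subsection{Our Techniques}
The lower bound in \cite{Che26} has two stages. A classical query bound for Simon's problem is invoked to show that $a$ is hard to find. It is then argued, informally, that a generator which does not know $a$ has to guess its labels. Both stages have to contend with the queries to $g$, which the bound for Simon's problem does not cover.

We use neither stage. We give the learner \emph{uniformly random} labels and an unrelated oracle, and choose $a$ only afterwards. The generator's output is then independent of $a$, so it is almost never a new valid sample. But $m$ random labels can be made into genuine samples of $\D_a$ by changing just $m$ entries of the oracle. The positions of those entries are shifted by the random string $a$, so an algorithm with few queries does not notice the change.

This argument and Simon's algorithm each need one property of a random function. Both properties follow from the inequality $\binom Nn N^{-n}\le 1/n!$, which replaces the Chernoff analysis of pseudoperiods in \cite{Che26}.

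\subsection{Related Work}
\paragraph{Quantum sample access.}
In distribution-free PAC learning of Boolean functions, quantum examples save at most a constant factor in sample complexity \cite{AdW18}. The generative separations in \cite{SSHE21,KMD26} compare quantum with classical computation. The class $\mathcal{C}_g$, the separation, and the use of Simon's algorithm \cite{Sim97} to learn the class are from \cite{Che26}. Our analysis of that algorithm in the presence of extra collisions is the one of Kaplan et al.\ \cite{KLLN16}. We do not treat Chen's other result, on function hardness versus distribution hardness, which is independent of the separation.

\paragraph{Post-quantum cryptography.}
Essentially the same periodic function appears in the attack of Kuwakado and Morii on the Even--Mansour cipher \cite{KM12}. The closest precedent for our lower bound is the analysis by Jaeger, Song and Tessaro of non-adaptive attacks on the FX construction over an ideal cipher \cite[Section 3.1]{JST21}. The idea of drawing the answers first and patching the oracle to fit them is taken from there. They bound the effect of the patch by the one-way to hiding theorem \cite{AHU19}. We write out the underlying hybrid argument of Bennett et al.\ \cite{BBBV97}.

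It is also known that $x\mapsto g(x+a)$ is pseudorandom under adaptive classical queries \cite{JST21,ABKM22}, and hardness of generation can be deduced from this by testing the generator's output with one adaptive query. Those proofs need compressed oracles or a resampling lemma, and their error terms scale as $2^{-n/2}$. We avoid the adaptive query by using a prediction game whose winning outputs are unaffected by the patch.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:separation} contains the whole proof, and Section~\ref{sec:conclusion} lists two questions.

\section{Preliminaries}\label{sec:prelim}
We write $N=2^n$ and identify $\bits$ with $\mathbb{F}_2^n$, so that sums and inner products of strings are taken modulo $2$.

\subsection{PAC Learning}
\begin{definition}[PAC GEN learning]
An algorithm is an \emph{$(\epsilon,\delta)$-PAC GEN learner} for a class $\mathcal{C}$ if, given samples of any $\D\in\mathcal{C}$, it outputs with probability at least $1-\delta$ a generator whose output distribution $\D'$ satisfies $\TV(\D',\D)\le\epsilon$. The learner and the generator may both query $g$, but the generator cannot draw samples. The learner is \emph{efficient} if both run in polynomial time.
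\end{definition}
As usual, a learner is a single finite program for all lengths $n$, so there are countably many learners.

\subsection{Total Variation Distance}
For distributions on a finite set,
\begin{equation}\label{eq:tv}
\TV(\D',\D)=\frac12\sum_z|\D'(z)-\D(z)|=1-\sum_z\min\{\D'(z),\D(z)\}.
\end{equation}

\subsection{Oracle Definitions}
A call to $\sample$ returns an independent draw from the target $\D$. A call to $\qsample$ returns a copy of $\sum_z\sqrt{\D(z)}\,|z\rangle$. A query to $g$ applies $O_g\colon|z,w\rangle\mapsto|z,w+g(z)\rangle$, and classical queries are a special case.

A \emph{random oracle} consists of an independent, uniformly random function $g\colon\bits\to\bits$ for each $n$. When working at length $n$, we fix the oracle at all other lengths arbitrarily. None of our bounds depends on this choice.

\section{The Separation in PAC GEN Learning}\label{sec:separation}
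\subsection{Scattered Functions}
\begin{definition}[Scattered function]
A function $g\colon\bits\to\bits$ is \emph{scattered} if
\begin{enumerate}
\item[(i)] it takes each value fewer than $n$ times, and
\item[(ii)] for each two-dimensional subspace $V$, it sums to zero on fewer than $n$ cosets of $V$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:scattered}
For $n\ge20$, a uniformly random $g$ is scattered with probability at least $1-1/N$.
\end{lemma}
\begin{proof}
The values of $g$ are independent and uniform, and so are its sums over the cosets of a fixed $V$. Among at most $N$ independent uniform strings, a prescribed string occurs $n$ or more times with probability at most $\binom NnN^{-n}\le1/n!$. There are at most $N^2$ values and subspaces in total, and $N^2/n!\le1/N$ because $n!\ge8^n$ for $n\ge20$.
\end{proof}

\subsection{Hardness Construction}
For $a\in\bits$, put $f_a(x)=g(x)+g(x+a)$. Recall that $\D_a$ is uniform on the $N$ pairs $(x,f_a(x))$, and that $\mathcal{C}_g=\{\D_a:a\ne0\}$.

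\begin{theorem}\label{thm:main}
With probability $1$ over a random oracle $g$, both of the following hold.
\begin{enumerate}
\item[(a)] There is an efficient learner that, for all large $n$ and all $a\neq0$, uses $O(n+\log(1/\delta))$ calls to $\qsample$ and outputs an exact classical generator for $\D_a$ with probability at least $1-\delta$.\footnote{The finitely many other lengths are harmless. There $N$ is a constant, so the learner can measure $O(1+\log(1/\delta))$ samples and see the whole table of $f_a$ with probability at least $1-\delta$.}
\item[(b)] For every efficient quantum learner with $\sample$ access and all large $n$, there is an $a\neq0$ on which $\E[\TV(\D',\D_a)]\ge1-\poly(n)/2^n$. In particular, no such learner is an $(\epsilon,\delta)$-PAC GEN learner for $\mathcal{C}_g$, for any constants $\epsilon,\delta<1$.
\end{enumerate}
\end{theorem}

We begin with quantum samples.

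\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:scattered} and Borel--Cantelli, almost surely $g$ is scattered at all large lengths. Given a sample $|\chi\rangle=N^{-1/2}\sum_x|x,f_a(x)\rangle$, apply Hadamard gates to the first register and measure it, obtaining $u$. The Hadamard transform conjugates the phase $(-1)^{u\cdot t}$ to the shift $\tau_t\colon|x,y\rangle\mapsto|x+t,y\rangle$, so for every $t$,
\[
\E\,(-1)^{u\cdot t}=\langle\chi|\tau_t|\chi\rangle=\Pr_x[f_a(x)=f_a(x+t)].
\]
For $t=a$ this is $1$, so $u\cdot a=0$ always. For $t\notin\{0,a\}$, the string $f_a(x)+f_a(x+t)$ is the sum of $g$ over the coset $x+\{0,a,t,a+t\}$. By (ii) the right side is then at most $4n/N\le1/2$, so $\Pr[u\cdot t=0]\le3/4$.

Repeat on $3k$ samples, where $k=n+\lceil\log_2(1/\delta)\rceil$. Except with probability $N(3/4)^{3k}\le N2^{-k}\le\delta$, the only nonzero vector orthogonal to all outcomes is $a$, and Gaussian elimination finds it. The generator picks $x$ uniformly and outputs $(x,g(x)+g(x+a))$, using two classical queries.
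\end{proof}

For classical samples we first prove a bound on average over $g$ and $a$. It places no limit on running time, and it is convenient to allow $a=0$.

\begin{lemma}\label{lem:classical}
Let $n\ge20$. Suppose that, whatever the samples and the oracle, a learner uses at most $m$ classical samples, and the learner and one run of its generator make at most $q$ queries in total. If $g$ and $a\in\bits$ are independent and uniform and the target is $\D_a$, then
\[
\E\bigl[1-\TV(\D',\D_a)\bigr]\le\frac{2m^2+8m(q+1)^2+2n}{N}.
\]
\end{lemma}

\begin{proof}
Draw the samples $S=((x_1,y_1),\dots,(x_m,y_m))$ in advance, and let $X=\{x_1,\dots,x_m\}$.

\medskip\noindent\emph{A generator predicts.}
Let $\B$ be the following algorithm with $q+1$ queries. It runs the learner on $S$, runs the generator once to obtain $(x,y)$, adds the oracle's value at $x$ to $y$, and outputs the resulting pair. Say that $\B$ \emph{wins} if this pair lies in
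\[
W=\{(x,\,g(x+a)):x\notin X\},
\]
that is, if $x\notin X$ and $y=f_a(x)$. By \eqref{eq:tv}, $1-\TV(\D',\D_a)\le m/N+\sum_{x\notin X}\D'(x,f_a(x))$. Taking expectations,
\begin{equation}\label{eq:predict}
\E\bigl[1-\TV(\D',\D_a)\bigr]\le \frac mN+\Pr[\B\text{ wins}].
\end{equation}

\medskip\noindent\emph{Choosing the shift last.}
Now draw a function $h\colon\bits\to\bits$, all the $x_i$ and $y_i$, and $a$, independently and uniformly. Obtain $g$ from $h$ by overwriting, for $i=1,\dots,m$ in turn,
\[
g(x_i+a):=h(x_i)+y_i .
\]
Each new entry is masked by its own $y_i$, so $g$ is uniform and independent of $(a,x_1,\dots,x_m)$, just as in the real experiment. If the $2m$ points $x_i,\,x_i+a$ are distinct, then also $y_i=f_a(x_i)$ for every $i$, so $S$ is the real sample. Any two of these points coincide with probability $1/N$. Hence, if $p$ is the probability that $\B$ wins with this input $S$ and oracle $g$, the probability in \eqref{eq:predict} satisfies
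\begin{equation}\label{eq:patch}
\Pr[\B\text{ wins}]\le\binom{2m}{2}\frac1N+p .
\end{equation}
Since $g=h$ outside $X+a$, we also have $W=\{(x,\,h(x+a)):x\notin X\}$.

\medskip\noindent\emph{Removing the patch.}
Defer all measurements, so that $\B$ is unitary. On input $S$, let $\psi_g$ and $\psi_h$ be its final states with oracles $g$ and $h$, and let $\phi_j$ be its state just before query $j$ with oracle $h$. Let $\Pi$ project onto outputs in $W$, and let $P$ project onto query positions in $X+a$. Switch the queries from $h$ to $g$ one at a time, from last to first. Switching query $j$ moves the final state by $\|(O_g-O_h)\phi_j\|=\|(O_g-O_h)P\phi_j\|\le2\|P\phi_j\|$. Therefore
\begin{equation}\label{eq:hybrid}
\|\Pi\psi_g\|\le\|\Pi\psi_h\|+2\sum_{j=1}^{q+1}\|P\phi_j\| .
\end{equation}
The states $\psi_h$ and $\phi_j$ depend only on $h$ and $S$, so fix these and average over $a$. A given position lies in $X+a$ with probability at most $m/N$. A given output $(x,v)$ lies in $W$ with probability at most $|h^{-1}(v)|/N$, which is at most $(n-1)/N$ if $h$ is scattered. By Lemma~\ref{lem:scattered}, $h$ is not scattered with probability at most $1/N$. Thus
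\[
\E\|P\phi_j\|^2\le\frac mN,\qquad \E\|\Pi\psi_h\|^2\le\frac nN .
\]
Taking $L^2$ norms in \eqref{eq:hybrid} and using the triangle inequality,
\[
p=\E\|\Pi\psi_g\|^2\le\frac{\bigl(\sqrt n+2(q+1)\sqrt m\,\bigr)^2}{N}\le\frac{2n+8m(q+1)^2}{N}.
\]
The lemma follows from \eqref{eq:predict} and \eqref{eq:patch}, since $m+\binom{2m}2=2m^2$.
\end{proof}

It remains to fix the oracle.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a learner, with its accuracy parameters built in, and an integer $c$. Cut off the learner and its generator after $n^c$ steps. Let $w_n(g)$ be the expectation of $1-\TV(\D',\D_a)$ over uniform $a$, the samples and the run of the learner. Lemma~\ref{lem:classical} gives a polynomial $r$ with $\E_g\,w_n(g)\le r(n)/N$ for $n\geq 20$. By Markov's inequality, $w_n(g)>n^2r(n)/N$ has probability at most $1/n^2$, so almost surely it happens for only finitely many $n$. Almost surely, this holds for all of the countably many learners and cutoffs at once.

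Fix such a $g$. A learner that is efficient relative to $g$ is unaffected, at large lengths, by a large enough cutoff. At least half of all shifts are nonzero, so for every large $n$ some $a\ne0$ has
\[
\E[1-\TV(\D',\D_a)]\le2w_n(g)\le 2n^2r(n)/2^n .
\]
For an $(\epsilon,\delta)$-PAC GEN learner, the left side would be at least $(1-\epsilon)(1-\delta)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:classical} also gives the sample bound noted in the conclusion of \cite{Che26}. A learner that succeeds at length $n$, with constant $\epsilon,\delta<1$, for a constant fraction of the functions $g$ must have $m^2+m(q+1)^2=\Omega(2^n)$. So it needs $\Omega(2^{n/2})$ classical samples even when it is allowed $O(2^{n/4})$ quantum queries.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Quantum samples of $\D_a$ reveal linear equations in $a$, whereas $m$ classical samples can be made to fit almost any $a$ by changing $m$ entries of the oracle. Chen's separation follows from these two facts. The proof leaves two questions untouched.

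\paragraph{Oracles.}
The patch relies on the entries of $g$ being independent. Is there an explicit $g$ for which $\mathcal{C}_g$ remains hard under a standard cryptographic assumption?

\paragraph{Advice.}
Our learners know nothing about $g$ before they query it. How does the tradeoff in Lemma~\ref{lem:classical} change if they receive classical or quantum advice that depends on $g$?

\end{document}
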